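\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\hmu}{\widehat\mu_n}
\newcommand{\hnu}{\widehat\nu_n}
\newcommand{\hrho}{\widehat\rho_n}
\newcommand{\diam}{\operatorname{diam}}

\title[A Short Proof of the 2-Gromov--Wasserstein Sample Complexity]
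{A Short Proof of the Sample Complexity Bounds for the
2-Gromov--Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we give a short proof of a theorem of Leung, Okada and Wong on
the $2$-Gromov--Wasserstein distance $D_2$. It states that compactly supported
probability measures $\mu$ on $\R^{d_x}$ and $\nu$ on $\R^{d_y}$ and their
empirical measures satisfy
\[
\E\bigl|D_2^2(\hmu,\hnu)-D_2^2(\mu,\nu)\bigr|
\lesssim n^{-2/(d\vee4)}(\log n)^{\mathbf 1_{\{d=4\}}},
\qquad d=d_x\wedge d_y,
\]
and that the power of $n$ is optimal. We linearize the objective at the
midpoint of two couplings, where the expansion has no remainder. The resulting
transport costs are already semiconcave, and Hoeffding's inequality suffices to
cover them. The upper bound then comes from a single empirical process. No
Hilbert-space embedding, iteration along a path of marginals, correction of the
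costs, or entropy theorem for convex hulls is needed. We also prove the lower
bound directly, by a moment identity and a volume estimate.
\end{abstract}

\maketitle

\section{Introduction}

M\'emoli's Gromov--Wasserstein (GW) distance~\cite{Mem} measures how far two
metric measure spaces are from being isomorphic. For compactly supported
probability measures $\mu$ on $\R^{d_x}$ and $\nu$ on $\R^{d_y}$, the $2$-GW
distance is given by
\begin{equation}\label{eq:gw}
D_2^2(\mu,\nu):=\min_{\gamma\in\Pi(\mu,\nu)}
\iint\bigl(\|x-x'\|-\|y-y'\|\bigr)^2\,d\gamma(x,y)\,d\gamma(x',y'),
\end{equation}
where $\Pi(\mu,\nu)$ is the set of couplings. Only distances within each space
enter \eqref{eq:gw}, so the two dimensions may differ.

When the measures are known only through samples, one replaces them by
empirical measures and asks how large the error is. For classical optimal
transport (OT), this question goes back to Dudley~\cite{Dud}; see
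also~\cite{FG}. Chizat et al.~\cite{CRLVP} and Manole and
Niles-Weed~\cite{MNW} obtain the rate $n^{-2/d}$ for quadratic and smooth costs
in dimension $d>4$ from the semiconcavity of the dual potentials. Hundrieser,
Staudt and Munk~\cite{HSM} show that the simpler of the two spaces determines
the rate, because the $c$-transform does not increase covering numbers. These
arguments rest on linear duality, whereas \eqref{eq:gw} is a nonconvex
quadratic problem.

Zhang et al.~\cite{ZGMS} overcame this difficulty for the $(2,2)$-GW distance,
which compares squared distances, by writing it as a minimum of OT problems
indexed by a matrix. Kato and Wang~\cite{KW} extended their rate to unbounded
marginals, and Paliy~\cite{Pal} to higher even exponents. The rate for $D_2$
itself was found by Leung, Okada and Wong, who have given two proofs. The
first~\cite{LOWa} uses Crofton's formula to embed both spaces in $L^2$ and
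develops a duality theory with an infinite-dimensional parameter. The
second~\cite{LOWb} covers all $(p,q)$-GW distances with $p>0$ and $q\ge1$, as
well as Riemannian manifolds. It replaces the embedding by a local duality
argument, and it is the work closest to ours.

\subsection{Main result and proof overview}
Our purpose is to give a simpler proof of \cite[Theorem~1.1]{LOWa}, which we
now state. Put
\[
\psi_d(n):=n^{-2/(d\vee4)}(\log n)^{\mathbf 1_{\{d=4\}}}.
\]

\begin{theorem}[Main result; Leung--Okada--Wong]\label{thm:main}
Let $d_x,d_y\ge1$ and $d=d_x\wedge d_y$. Denote by $\hmu$ and $\hnu$ the
empirical measures of two independent i.i.d.\ samples of size $n$ from $\mu$
and $\nu$. There are constants $C,c_0>0$, depending only on $d_x$ and $d_y$,
with the following properties. If $\cX\subset\R^{d_x}$ and
$\cY\subset\R^{d_y}$ are compact and $R=\diam\cX\vee\diam\cY$, then
\begin{equation}\label{eq:upper}
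\E\bigl|D_2^2(\hmu,\hnu)-D_2^2(\mu,\nu)\bigr|\le CR^2\psi_d(n)
\end{equation}
for all $\mu\in\cP(\cX)$, $\nu\in\cP(\cY)$ and $n\ge2$. Conversely, on the
closed unit balls $B^{d_x}$ and $B^{d_y}$,
\begin{equation}\label{eq:lower}
\sup_{\mu\in\cP(B^{d_x}),\ \nu\in\cP(B^{d_y})}
\E\bigl|D_2^2(\hmu,\hnu)-D_2^2(\mu,\nu)\bigr|\ge c_0\,n^{-2/(d\vee4)}
\end{equation}
once $n$ is large enough.
\end{theorem}

Write $Q(\gamma)=\iint k\,d\gamma\,d\gamma$ for the objective in
\eqref{eq:gw}, and $c_\pi=\int k(\cdot,z')\,d\pi(z')$ for the cost obtained by
freezing one of the two measures at $\pi$. As in~\cite{LOWb}, we reduce the
upper bound to OT problems with these costs and then apply duality and Dudley's
entropy integral. Three observations shorten this route.

\emph{Linearization takes one step.} The formula for a difference of two
squares reads
\begin{equation}\label{eq:squares}
Q(\gamma')-Q(\gamma)=2\int c_\pi\,d(\gamma'-\gamma),
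\qquad \pi=\tfrac12(\gamma+\gamma').
\end{equation}
If $\gamma'$ minimizes $Q(\frac12(\gamma+\gamma'))$ among couplings with given
marginals, then it is an optimal plan for the cost $c_\pi$. A difference of GW
values is therefore at most twice a difference of OT values
(Theorem~\ref{thm:midpoint}). This replaces the embedding and duality theory
of~\cite{LOWa}, together with the $V$-statistic and VC estimates that they
require. It also replaces the argument of~\cite{LOWb}, which iterates a bound
with a quadratic remainder along a segment of marginals and passes to the
limit. The device is an adaptation to couplings of a comparison principle that
Bei and Wu~\cite[Section~3.2]{BW} use for randomly restricted multilinear
programs. Bender and Krauthgamer~\cite{BK} prove a related comparison for
Max-Cut.

\emph{The costs need no correction.} Both earlier proofs modify the costs to
make them semiconcave, and then control a further empirical process indexed by
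the corrections. For $D_2$ this can be omitted. The only nonsmooth term of $k$
is $-2\|x-x'\|\|y-y'\|$, which is concave in $x$. Hence one fixed class of
semiconcave potentials serves all the costs $c_\pi$
(Proposition~\ref{prop:dual}).

\emph{The costs can be covered by hand.} To obtain the smaller of the two
dimensions in the rate, we need the family $\{c_\pi\}$ to have entropy exponent
below $2$. The corresponding estimate comes from an entropy theorem for convex
hulls in Hilbert space in~\cite{LOWa}. In~\cite{LOWb} it comes from the theorem
of Carl, Kyrezi and Pajor~\cite{CKP}, after a discretization and a comparison
with $L^r$ norms. We prove it directly in the uniform norm
(Lemma~\ref{lem:cover}). The method is Maurey's random sampling~\cite{Pis},
with the variance reduced by a coarse net in the manner of Makovoz~\cite{Mak}.

For the lower bound, \cite{LOWa} invokes the argument of~\cite{ZGMS}, which
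compares $(2,2)$-GW with a Wasserstein distance modulo orthogonal maps. The
proof in~\cite{LOWb} reduces to Wasserstein estimation on a cube, using measures
with specially placed atoms. We keep the test measures of~\cite{LOWa} and the
idea from~\cite{ZGMS} that a coupling of small distortion is close to a map
from a finite-dimensional family. By allowing all affine maps, we obtain this
from one integration, and no result on Wasserstein distances is needed.

\subsection{Organization}
Section~\ref{sec:prelim} states the four classical results on which the proof
relies. Section~\ref{sec:linear} presents the linearization, and
Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. The proofs of the three
auxiliary statements, about a page in total, are in
Appendices~\ref{app:linear} and~\ref{app:cover}.

\subsection{Notation}
The samples are $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$. Constants
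implicit in $\lesssim$ and $\gtrsim$ depend only on $d_x$ and $d_y$. The symbol
$\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a
matrix. For a compact metric space $S$, let $\cP(S)$ be its set of Borel
probability measures and $C(S)$ its space of continuous functions, with the
uniform norm. For $\cH\subset C(S)$, let $\cN(\varepsilon,\cH)$ be the least
number of closed $\varepsilon$-balls of $C(S)$ that cover $\cH$, and put
\[
\|\rho-\rho'\|_{\cH}:=\sup_{h\in\cH}\Bigl|\int h\,d(\rho-\rho')\Bigr|.
\]
Since $\cN(\varepsilon,\cH)$ is nonincreasing in $\varepsilon$, a bound
$\log\cN(\varepsilon,\cH)\lesssim\varepsilon^{-s}$ for small $\varepsilon$
extends to any fixed bounded range of $\varepsilon$. We use this without
comment.

\section{Preliminaries}\label{sec:prelim}

\subsection{Background on optimal transport}
Let $\cX,\cY$ be compact metric spaces, $\mu\in\cP(\cX)$, $\nu\in\cP(\cY)$ and
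$c\in C(\cX\times\cY)$. The set $\Pi(\mu,\nu)$ is convex and weakly compact.
For $f\in C(\cX)$, define $f^c(y):=\min_x\{c(x,y)-f(x)\}$. Kantorovich duality
\cite[Proposition~1.11 and Theorem~1.39]{San} states that
\begin{equation}\label{eq:kant}
T_c(\mu,\nu):=\min_{\gamma\in\Pi(\mu,\nu)}\int c\,d\gamma
=\max_{f\in C(\cX)}\Bigl\{\int f\,d\mu+\int f^c\,d\nu\Bigr\},
\end{equation}
and that some maximizer has the form $f(x)=\min_y\{c(x,y)-g(y)\}$ with
$g\in C(\cY)$.

\subsection{Entropy and concentration}
Bronshtein's theorem (\cite{Bro}, \cite[Corollary~2.7.10]{VW}) states that the
class $\mathcal K$ of convex $L$-Lipschitz functions $B^d\to[-L,L]$ satisfies
\begin{equation}\label{eq:bron}
\log\cN(\varepsilon,\mathcal K)\le C_{d,L}\,\varepsilon^{-d/2},
\qquad 0<\varepsilon\le1.
\end{equation}

Let $\cH\subset C(S)$ be uniformly bounded by $M$, and let $\hrho$ be the
empirical measure of $n$ independent draws from $\rho\in\cP(S)$. Dudley's
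entropy bound (\cite[Theorem~16]{vLB}, combined with symmetrization) gives,
with a universal constant,
\begin{equation}\label{eq:dudley}
\E\|\hrho-\rho\|_{\cH}\lesssim
\tau+\frac1{\sqrt n}\int_\tau^M
\sqrt{\log\bigl(2\,\cN(\varepsilon,\cH)\bigr)}\,d\varepsilon,
\qquad 0<\tau\le M.
\end{equation}

Finally, by Hoeffding's inequality~\cite{Hoe}, the average of $m$ i.i.d.\
random variables with values in $[-a,a]$ differs from its mean by more than
$\varepsilon$ with probability at most $2\exp(-m\varepsilon^2/(2a^2))$.

\section{Linearization at a midpoint}\label{sec:linear}

Let $\cX=B^{d_x}$, $\cY=B^{d_y}$ and $\cZ=\cX\times\cY\subset\R^N$, where
$N=d_x+d_y\ge2$. For $z=(x,y)$ and $z'=(x',y')$ in $\cZ$, set
\[
k(z,z'):=\bigl(\|x-x'\|-\|y-y'\|\bigr)^2.
\]
The quantity being squared lies in $[-2,2]$ and is $\sqrt2$-Lipschitz in $z$.
Thus the symmetric kernel $k$ takes values in $[0,4]$ and is $6$-Lipschitz in
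each argument. For $\pi\in\cP(\cZ)$, define
\[
c_\pi(z):=\int k(z,z')\,d\pi(z'),\qquad Q(\pi):=\int c_\pi\,d\pi,
\]
and let $\cC:=\{c_\pi:\pi\in\cP(\cZ)\}$. The functional $Q$ is weakly
continuous, and $D_2^2(\mu,\nu)$ is its minimum over $\Pi(\mu,\nu)$.

\begin{theorem}[Midpoint comparison]\label{thm:midpoint}
For all $\mu,\mu'\in\cP(\cX)$ and $\nu,\nu'\in\cP(\cY)$,
\[
\bigl|D_2^2(\mu',\nu')-D_2^2(\mu,\nu)\bigr|
\le2\sup_{c\in\cC}\bigl|T_c(\mu',\nu')-T_c(\mu,\nu)\bigr|.
\]
\end{theorem}

Appendix~\ref{pf:midpoint} contains the proof. The class $\cC$ does not depend
on the marginals, so it remains deterministic when $\mu'$ and $\nu'$ are
empirical measures.

\subsection{Structure of the linearized costs}
The OT problems in Theorem~\ref{thm:midpoint} all have optimal potentials in
the class
\[
\cF:=\bigl\{f\in C(\cX):\ f(0)=0,\ f\text{ is $6$-Lipschitz},\
f-\|\cdot\|^2\text{ is concave}\bigr\}.
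\]

\begin{proposition}[A common class of potentials]\label{prop:dual}
For all $c\in\cC$, $\mu\in\cP(\cX)$ and $\nu\in\cP(\cY)$,
\[
T_c(\mu,\nu)=\max_{f\in\cF}\Bigl\{\int f\,d\mu+\int f^c\,d\nu\Bigr\}.
\]
\end{proposition}

This follows by expanding the square in $k$; see Appendix~\ref{pf:dual}.

\subsection{Further remarks}

\begin{remark}[Comparison with local duality]
Linearizing $Q$ at the endpoint $\gamma$ leaves the remainder
$\iint k\,d(\gamma'-\gamma)\,d(\gamma'-\gamma)$, which \cite{LOWb} makes
negligible by taking many small steps. At the midpoint there is no remainder,
but $\gamma'$ must be optimal for a cost that depends on $\gamma'$. The
auxiliary minimization produces such a coupling. Theorem~\ref{thm:midpoint}
plays the role of \cite[Proposition~2.1]{LOWb}, and its proof uses only the
symmetry and continuity of $k$.
\end{remark}

\begin{remark}[Semiconcavity]
The example of a cost that is not semiconcave in \cite[Appendix~E]{LOWa}
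belongs to a different family, built from centered feature maps and indexed by
signed measures. Our costs are averages of $k$ itself against positive
measures, so they inherit its semiconcavity.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Proof of upper bound}
By symmetry, assume $d=d_x\le d_y$. The case $R=0$ is trivial. Otherwise,
translate each of the two sets so that it contains the origin, and dilate both
by $1/R$. This divides $D_2^2$ by $R^2$ and places the sets in the unit balls.
It therefore suffices to bound the error by $C\psi_d(n)$ in the setting of
Section~\ref{sec:linear}.

\subsubsection*{Step 1: Reduction to one empirical process}
Let $\rho=\mu\otimes\nu$. Its empirical measure
$\hrho=\frac1n\sum_{i=1}^n\delta_{(X_i,Y_i)}$ has marginals $\hmu$ and $\hnu$.
Put
\[
h_{f,c}(x,y):=f(x)+f^c(y),\qquad \cH:=\{h_{f,c}:f\in\cF,\ c\in\cC\}.
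\]
By Proposition~\ref{prop:dual}, for every $c\in\cC$,
\[
T_c(\mu,\nu)=\max_{f\in\cF}\int h_{f,c}\,d\rho,\qquad
T_c(\hmu,\hnu)=\max_{f\in\cF}\int h_{f,c}\,d\hrho.
\]
These maxima differ by at most $\|\hrho-\rho\|_{\cH}$, so
Theorem~\ref{thm:midpoint} gives
\begin{equation}\label{eq:reduction}
\bigl|D_2^2(\hmu,\hnu)-D_2^2(\mu,\nu)\bigr|\le2\,\|\hrho-\rho\|_{\cH}.
\end{equation}

\subsubsection*{Step 2: Entropy of $\cH$}
We have $|f|\le6$ on $\cF$ and $0\le c\le4$ on $\cC$, so $\cH$ is uniformly
bounded by $16$. For arbitrary continuous $f,f',c,c'$, the definition of the
$c$-transform gives
\[
\|h_{f,c}-h_{f',c'}\|_\infty\le2\|f-f'\|_\infty+\|c-c'\|_\infty.
\]
Hence $\cN(3\varepsilon,\cH)\le\cN(\varepsilon,\cF)\,\cN(\varepsilon,\cC)$.
For $f\in\cF$, the function $\|\cdot\|^2-f$ is convex, $8$-Lipschitz and
bounded by $7$. Thus \eqref{eq:bron} yields
$\log\cN(\varepsilon,\cF)\lesssim\varepsilon^{-d/2}$. The second factor is
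bounded by the next lemma, proved in Appendix~\ref{app:cover}.

\begin{lemma}[Covering the costs]\label{lem:cover}
For $0<\varepsilon\le1$, we have
$\log\cN(\varepsilon,\cC)\lesssim\varepsilon^{-2+1/N}$.
\end{lemma}

Consequently,
\begin{equation}\label{eq:entropy}
\sqrt{\log\bigl(2\,\cN(\varepsilon,\cH)\bigr)}
\lesssim\varepsilon^{-d/4}+\varepsilon^{-1+1/(2N)},
\qquad0<\varepsilon\le16.
\end{equation}

\subsubsection*{Step 3: Conclusion}
The last term of \eqref{eq:entropy} is integrable at zero. Applying
\eqref{eq:dudley} with $\tau=n^{-2/(d\vee4)}$, we obtain
\[
\E\|\hrho-\rho\|_{\cH}\lesssim
\tau+\frac1{\sqrt n}\Bigl(1+\int_\tau^{16}\varepsilon^{-d/4}\,d\varepsilon\Bigr).
\]
The integral is $O(1)$ if $d<4$, $O(\log n)$ if $d=4$, and $O(n^{1/2-2/d})$ if
$d>4$. In each case the right-hand side is $\lesssim\psi_d(n)$. Together with
\eqref{eq:reduction}, this proves \eqref{eq:upper}.\qed

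\subsection{Proof of lower bound}
The ball $B^d$ embeds isometrically in both $B^{d_x}$ and $B^{d_y}$, and such
embeddings preserve $D_2$. We may thus assume $d_x=d_y=d$.

For $d\le4$, take $\mu=\frac34\delta_0+\frac14\delta_e$, with $e$ a unit
vector, and $\nu=\delta_0$. If $\widehat p=\hmu(\{e\})$, then
\[
D_2^2(\hmu,\hnu)-D_2^2(\mu,\nu)=2\widehat p(1-\widehat p)-\tfrac38
=\bigl(\widehat p-\tfrac14\bigr)\bigl(\tfrac32-2\widehat p\bigr).
\]
After multiplication by $\sqrt n$, this converges in law to a centered normal
variable of variance $3/16$. Fatou's lemma gives \eqref{eq:lower}.

For $d>4$, let $\mu=\nu$ be uniform on $B^d$, so that $D_2(\mu,\nu)=0$. We show
that a coupling of small distortion forces the first sample to lie near an
affine image of the second, and then that it cannot lie too near any such
image.

\subsubsection*{Step 1: From a coupling to an affine map}
Put $\sigma=2/(d+2)$ and
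\[
\overline X=\int x\,d\hmu,\qquad \Sigma=\int xx^\top d\hmu,\qquad
\Delta_n=\|\overline X\|+\|2\Sigma-\sigma I\|.
\]
Both $\overline X$ and $\Sigma$ are averages of $n$ i.i.d.\ terms of norm at
most $1$, with means $0$ and $\frac\sigma2I$ respectively. Computing second
moments gives $\E\Delta_n\le3n^{-1/2}$.

Let $\gamma$ be optimal for $D_2(\hmu,\hnu)$. Expanding the squares, we find
\begin{equation}\label{eq:moment}
\int\bigl(\|y-y'\|^2-\|x-x'\|^2\bigr)\,x'\,d\gamma(x',y')
=2\Sigma x-Ay-b+\bigl(\|y\|^2-\|x\|^2\bigr)\overline X,
\end{equation}
where $A=2\int x'y'^\top d\gamma$ and $b=\int(\|x'\|^2-\|y'\|^2)\,x'\,d\gamma$
satisfy $\|A\|\le2$ and $\|b\|\le1$. For $x,y\in B^d$, the right-hand side is
within $\Delta_n$ of $\sigma x-Ay-b$. The left-hand side has norm at most
$4\int\sqrt{k((x,y),z')}\,d\gamma(z')$, because $|s^2-t^2|\le4|s-t|$ on
$[0,2]$. Integrating against $\gamma$ and using the Cauchy--Schwarz inequality
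gives
\begin{equation}\label{eq:affine}
\int\|\sigma x-Ay-b\|\,d\gamma(x,y)\le4D_2(\hmu,\hnu)+\Delta_n.
\end{equation}

\subsubsection*{Step 2: A volume estimate}
Consider the following functions on $B^d$, where $A$ and $b$ now vary freely:
\[
\ell_{A,b}(x):=\min_{1\le j\le n}\|\sigma x-AY_j-b\|,\qquad
\cL:=\{\ell_{A,b}:\|A\|\le2,\ \|b\|\le1\}.
\]
Let $r=(2n)^{-1/d}$. The set $\{\ell_{A,b}<\sigma r\}$ is covered by $n$ balls
of radius $r$, so its $\mu$-measure is at most $nr^d=\frac12$. Hence
$\int\ell\,d\mu\ge\sigma r/2$ for every $\ell\in\cL$. Since $\gamma$ couples
$\hmu$ and $\hnu$, the left-hand side of \eqref{eq:affine} is at least
$\int\ell_{A,b}\,d\hmu$. Therefore
\begin{equation}\label{eq:pathwise}
4D_2(\hmu,\hnu)\ge\tfrac12\sigma r-\|\hmu-\mu\|_{\cL}-\Delta_n.
\end{equation}

The class $\cL$ depends only on $Y_1,\dots,Y_n$ and is uniformly bounded by
$4$. Moreover,
$\|\ell_{A,b}-\ell_{A',b'}\|_\infty\le\|A-A'\|+\|b-b'\|$, so
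$\cN(\varepsilon,\cL)\lesssim\varepsilon^{-d^2-d}$ for $0<\varepsilon\le4$,
uniformly in the $Y_j$. Applying \eqref{eq:dudley} conditionally on the $Y_j$,
with $\tau\downarrow0$, gives $\E\|\hmu-\mu\|_{\cL}\lesssim n^{-1/2}$.

The last two terms of \eqref{eq:pathwise} thus have expectation
$O(n^{-1/2})=o(r)$. It follows that $\E D_2(\hmu,\hnu)\gtrsim n^{-1/d}$ for
large $n$. By Jensen's inequality, $\E D_2^2(\hmu,\hnu)\gtrsim n^{-2/d}$, which
is \eqref{eq:lower}.\qed

\appendix

\section{Proofs for Section~\ref{sec:linear}}\label{app:linear}

\subsection{Proof of Theorem~\ref{thm:midpoint}}\label{pf:midpoint}
Let $\gamma$ minimize $Q$ over $\Pi(\mu,\nu)$, and let $\gamma'$ minimize
$\eta\mapsto Q(\frac12(\gamma+\eta))$ over $\Pi(\mu',\nu')$. Both exist by weak
compactness. Set $\pi=\frac12(\gamma+\gamma')$. For every
$\eta\in\Pi(\mu',\nu')$, the segment from $\gamma'$ to $\eta$ lies in
$\Pi(\mu',\nu')$, so
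\[
0\le\frac{d}{dt}\Big|_{t=0^+}Q\Bigl(\pi+\frac t2(\eta-\gamma')\Bigr)
=\int c_\pi\,d(\eta-\gamma').
\]
Thus $\int c_\pi\,d\gamma'=T_{c_\pi}(\mu',\nu')$, while
$\int c_\pi\,d\gamma\ge T_{c_\pi}(\mu,\nu)$ by definition. The symmetry of $k$
gives \eqref{eq:squares}, and hence
\begin{align*}
D_2^2(\mu',\nu')-D_2^2(\mu,\nu)\le Q(\gamma')-Q(\gamma)
&=2\int c_\pi\,d(\gamma'-\gamma)\\
&\le2\bigl(T_{c_\pi}(\mu',\nu')-T_{c_\pi}(\mu,\nu)\bigr).
\end{align*}
Exchanging the two pairs of marginals completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:dual}}\label{pf:dual}
For fixed $y,x',y'$, the function
\[
k\bigl((x,y),(x',y')\bigr)-\|x\|^2
=-2\|y-y'\|\,\|x-x'\|-2\langle x,x'\rangle+\|x'\|^2+\|y-y'\|^2
\]
is concave in $x$. Averaging over $(x',y')$, we see that for every $c\in\cC$
and $y\in\cY$, the function $c(\cdot,y)$ is $6$-Lipschitz and
$c(\cdot,y)-\|\cdot\|^2$ is concave. Both properties survive the subtraction of
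$g(y)$ and minimization over $y$. They therefore hold for the maximizer
$f=\min_y\{c(\cdot,y)-g(y)\}$ in \eqref{eq:kant}. Adding a constant to $f$ does
not change the dual objective, so $f-f(0)$ is a maximizer that lies in
$\cF$.\qed

\section{Proofs for Section~\ref{sec:proof}}\label{app:cover}

\subsection{Proof of Lemma~\ref{lem:cover}}
Let $0<\varepsilon\le\frac12$ and $\delta=\varepsilon^{1/N}$. Choose an
$\varepsilon$-net $S$ and a $\delta$-net $S_0$ in $\cZ$ with
$|S|\lesssim\varepsilon^{-N}$ and $|S_0|\lesssim\delta^{-N}=\varepsilon^{-1}$.
Moving the mass of $\pi$ to nearest points of $S$ changes $c_\pi$ by at most
$6\varepsilon$, so it suffices to cover the costs $c_\pi$ with $\pi\in\cP(S)$.
For each $w\in S$, fix a nearest point $w_0\in S_0$ and put
$r_w=k(\cdot,w)-k(\cdot,w_0)$. Then $r_w$ is $12$-Lipschitz,
$\|r_w\|_\infty\le6\delta$, and
\[
c_\pi=\int k(\cdot,w_0)\,d\pi(w)+\int r_w\,d\pi(w).
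\]

The first integral is a convex combination of the functions $k(\cdot,v)$,
$v\in S_0$. Rounding its weights down to multiples of $\varepsilon/|S_0|$
changes it by at most $4\varepsilon$ and leaves at most
$(1+|S_0|/\varepsilon)^{|S_0|}$ possibilities.

For the second integral, draw $W_1,\dots,W_m$ independently from $\pi$, where
$m=\lceil72(\delta/\varepsilon)^2\log(4|S|)\rceil$. Hoeffding's inequality and
a union bound give
\[
\mathbb P\Bigl(\max_{z\in S}\Bigl|\frac1m\sum_{j=1}^mr_{W_j}(z)
-\int r_w(z)\,d\pi(w)\Bigr|>\varepsilon\Bigr)
\le2|S|\exp\Bigl(-\frac{m\varepsilon^2}{72\delta^2}\Bigr)\le\frac12.
\]
So some average of $m$ functions from $\{r_w:w\in S\}$ is within $\varepsilon$
of the second integral on $S$. By the Lipschitz bound, it is within
$25\varepsilon$ on all of $\cZ$. There are at most $|S|^m$ such averages.

Neither of the two lists of approximants depends on $\pi$. Adding the three
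errors and using $N\ge2$, we conclude that
\begin{align*}
\log\cN(35\varepsilon,\cC)
&\le|S_0|\log\bigl(1+|S_0|/\varepsilon\bigr)+m\log|S|\\
&\lesssim\bigl(\varepsilon^{-1}+\varepsilon^{-2+2/N}\bigr)\log^2(1/\varepsilon)
\lesssim\varepsilon^{-2+1/N}.
\end{align*}
Replacing $\varepsilon$ by $\varepsilon/35$ proves the lemma.\qed

\end{document}
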